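# Maximum Throughput of Aloha with Capture and Reservation: A Slot-Counting Proof for the Decoupled Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A saturated Aloha network can come close to full channel utilization if a successful node reserves or captures the channel. Zhao and Dai determined the maximum throughput for every batch size and every number of capture states, under a decoupling assumption that is exact when all non-capture backoff stages use the same transmission probability. Their proof passes through a Markov renewal process for one queue and a system of fixed-point equations. This paper proves the same theorem, under the same assumption and for every cutoff phase, by counting the slots of the channel. Three balance equations give the throughput, and the inequality of arithmetic and geometric means and one geometric sum give its supremum. The count also yields a short proof of their companion theorem on short-term fairness, which concerns a single non-capture stage and assumes a geometric sojourn time in that stage.

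**Index Terms**—Random access, slotted Aloha, channel capture, throughput, short-term fairness.

## I. Introduction

When $n$ saturated nodes share a collision channel and transmit with a common fixed probability, at most a fraction $(1-\frac1n)^{n-1}\approx e^{-1}$ of the slots is useful [1]. This limit can be exceeded by giving the latest winner an advantage. The winner may reserve the channel for a batch of $M$ packets. It may also capture the channel, by transmitting with probability 1 until it has failed $n_C$ times in a row.

### A. Throughput Limits with Capture and Reservation

For $M=1$, Ma, Misra and Rubenstein [2] used Markov models of the whole system to study protocols with two transmission probabilities. They obtained the limit $\frac{n}{2n-1}$, which corresponds to $n_C=1$. Park and van der Schaar [3] showed that protocols with one slot of memory can bring the throughput arbitrarily close to 1. Dai [4] formulated capture states for backoff with $M=1$, and showed that capture-based backoff can do so as well.

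Zhao and Dai [5] combined capture and reservation in one model, in order to tune two bandit-based access schemes, MTOA-L and MTOA-G. Their main theorem [5, Theorem 1] gives the maximum throughput in that model for all $M$ and $n_C$. Later work [6] examines MTOA-L by simulation. We know of no proof of the general theorem other than the one in [5].

That proof has four steps:

1. The stationary law of a Markov renewal process is found for the head-of-line (HOL) batch of one node.
2. Bayes' rule gives coupled equations for the probability that this batch finds the channel unreserved and the probability that its attempt succeeds. They are derived and reduced in [5, Appendix C].
3. The results are substituted into the stationary law to obtain the throughput.
4. The throughput is optimized by a sign analysis of derivatives.

### B. Deriving the Limits: A Count of Channel Slots

We show that neither the law of an individual batch nor the two conditional probabilities are needed. At most one node is in a capture state at a time. Hence each slot is reserved, held by one such node, or free, and the frequency of each kind of slot is an explicit multiple of the rate of successes. Since the frequencies sum to 1, the throughput follows. This replaces the first three steps, with no distinction between $n_C=0$ and $n_C\ge1$ and no reference to the number of backoff stages. The fourth step is done without derivatives.

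The tools are classical. Accounting for channel time per success is standard in random access [7], [8], the decoupling assumption is of the kind used by Bianchi [8], and the closest precedent for our system-level view is [2]. The notion of a capture state, and the fact that only one node can occupy such a state, come from [4], [5]. The two theorems are those of [5]; our contribution is their proofs.

Section II describes the model. Section III carries out the count and states the theorems, and Section IV concludes. The complete proof of the main theorem consists of Sections III-A to III-C and Appendix A. Appendix B proves the fairness theorem. Appendices C and D, on which neither proof depends, match our quantities with those of [5] and show that the assumptions of [5] cannot be dropped.

## II. System Model

There are $n\ge2$ saturated nodes on a slotted collision channel, and each serves its packets in batches of $M\ge1$. Probabilities of slot events refer to the steady state, that is, they are long-run fractions of slots. The network throughput $\hat\lambda_{out}$ is the probability that a slot delivers a packet.

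### A. Access Protocol

The *stage* of a node is the number of failures of its HOL batch, truncated at a cutoff phase $K$. In an unreserved slot, a node at stage $k$ transmits the first packet of its batch with probability $q_k$.

If it is the only transmitter, we speak of a *success*. The next $M-1$ slots are then reserved for the rest of the batch, after which the node starts a new batch at stage 0. In a collision, each transmitter moves from its stage $k$ to $\min\{k+1,K\}$.

The number of capture states is an integer $n_C$ with $0\le n_C\le K$, and

$$
q_k=1\quad(0\le k<n_C),\qquad 0<q_k<1\quad(n_C\le k\le K). \tag{1}
$$

In an unreserved slot, a node at a stage below $n_C$ is called a *holder*. The other nodes are *non-capture nodes*. The maximum throughput is

$$
\hat\lambda_{\max}=\sup_{q_{n_C},\dots,q_K}\hat\lambda_{out}.
$$

### B. Decoupling Assumption

The model of [5] evaluates the steady state by the following rule [5, Appendix C].

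**Assumption 1.** *In an unreserved slot, given whether there is a holder and given its stage, the non-capture nodes transmit independently, each with probability $\tilde q$. Here $\tilde q$ is the steady-state average of $q_k$ over the stage of a non-capture node.*

If $q_{n_C}=\dots=q_K$, this holds exactly. That case includes $K=n_C$, which is the setting in which [5] analyzes MTOA-L and MTOA-G. Otherwise the rule is a modeling approximation, here as in [5].

We use only the fact that $\tilde q$ is an average of $q_{n_C},\dots,q_K$. It therefore lies in $(0,1)$, and every value in $(0,1)$ is obtained by taking these probabilities equal.

## III. A Slot-Counting Framework for Random Access

### A. State Characterization of the Channel

A holder always transmits. So when one node succeeds, all the others are at stages $n_C$ or higher. Since a stage decreases only through a success, from the first success onward only the latest winner can be a holder. Each slot is therefore of exactly one of the following types:

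- *reserved*;
- *type* $\mathrm H_k$, for $0\le k<n_C$: unreserved, with a single holder, which is at stage $k$;
- *free*: unreserved, with no holder.

Put

$$
p_C=(1-\tilde q)^{n-1},\qquad r=1-p_C,\qquad s=n\tilde q(1-\tilde q)^{n-1}. \tag{2}
$$

In a slot of type $\mathrm H_k$ only the holder can succeed, and by Assumption 1 it does so with probability $p_C$. A free slot carries a success with probability $s$.

### B. Steady-State Probabilities of the Slot Types

Let $a$ be the probability that a slot carries a success, $x_k$ the probability that it is of type $\mathrm H_k$, and $f$ the probability that it is free. Empty sums are zero, so the following also covers $n_C=0$.

A slot is of type $\mathrm H_0$ exactly when a batch was completed in the preceding slot, which has probability $a$. For $1\le k<n_C$, it is of type $\mathrm H_k$ exactly when the preceding slot was of type $\mathrm H_{k-1}$ and the holder failed. Thus

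$$
x_k=a\,r^k,\qquad 0\le k<n_C. \tag{3}
$$

Every success occurs in a slot with a holder or in a free slot, so

$$
a=p_C\sum_{k=0}^{n_C-1}x_k+sf=a(1-r^{n_C})+sf. \tag{4}
$$

This gives $f=ar^{n_C}/s$. Finally, each success creates $M-1$ reserved slots, so

$$
(M-1)a+\sum_{k=0}^{n_C-1}x_k+f=1. \tag{5}
$$

### C. Network Throughput

Each success delivers $M$ packets, so $\hat\lambda_{out}=Ma$. Inserting $x_k$ and $f$ into (5) gives

$$
\hat\lambda_{out}=\frac{M}{M-1+U},\qquad U=\sum_{k=0}^{n_C-1}r^k+\frac{r^{n_C}}{s}. \tag{6}
$$

The quantity $U$ is the number of unreserved slots spent per batch. It depends on $q_{n_C},\dots,q_K$ only through $\tilde q$, and minimizing it gives the main theorem.

**Theorem 1** ([5, Theorem 1]). *Let $n\ge2$, $M\ge1$ and $K\ge n_C$, and adopt Assumption 1.*

*If $n_C=0$, then*

$$
\hat\lambda_{\max}=\frac{M}{M-1+\dfrac{1}{(1-\frac1n)^{n-1}}}, \tag{7}
$$

*and this value is attained exactly when $\tilde q=\frac1n$.*

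*If $n_C\ge1$, then $\hat\lambda_{out}$ is strictly decreasing in $\tilde q$, and*

$$
\hat\lambda_{\max}=\lim_{\tilde q\to0}\hat\lambda_{out}=
\begin{cases}
\dfrac{M}{M+\frac{n-1}{n}}, & n_C=1,\\[2mm]
1, & n_C\ge2.
\end{cases} \tag{8}
$$

*Proof:* See Appendix A.

The last term of $U$ explains why two capture states are enough. After a success, the winner loses the channel with probability $r^{n_C}$, which is of order $\tilde q^{\,n_C}$. The channel then stays free for $1/s$ slots on average, which is of order $1/\tilde q$. As $\tilde q\to0$, the product has a positive limit for $n_C=1$ and vanishes for $n_C\ge2$.

### D. Short-Term Fairness

Let $D$ be the service time of a batch, counted from its first slot at the head of the line through the slot of its last packet. Write $\bar D$ for its mean and $\sigma_D^2$ for its variance. In [5], Jain's fairness index over $T$ slots is approximated by $\bigl(1+\sigma_D^2/(\bar DT)\bigr)^{-1}$, and the ratio $\sigma_D^2/\bar D$ is studied for $K=n_C$. We take $K=n_C$ as well, and write $q=q_{n_C}=\tilde q$.

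The service time splits as

$$
D=M-1+A+BY. \tag{9}
$$

The three random variables are as follows.

- $A\le n_C$ is the number of slots in which the batch is transmitted by a holder. Thus $\Pr\{A>k\}=r^k$ for $0\le k<n_C$.
- $B$ is the indicator that the batch reaches stage $n_C$. Thus $\Pr\{B=1\}=r^{n_C}$.
- $Y$ is the number of slots spent at stage $n_C$, including the slot of the success.

The model of [5] makes one further assumption at this point [5, Section V-D].

**Assumption 2.** *Given $B=1$, the variable $Y$ is geometrically distributed on $\{1,2,\dots\}$.*

The mean of $Y$ needs no separate calculation. The service times of a node partition the time axis, and by symmetry the node completes batches at rate $a/n$. Hence

$$
\bar D=\frac na=\frac{nM}{\hat\lambda_{out}}=n(M-1+U), \tag{10}
$$

which together with (9) determines that mean.

**Theorem 2** ([5, Theorem 2]). *Let $n\ge2$, $M\ge1$ and $K=n_C$, and adopt Assumption 2.*

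*If $n_C=0$, then*

$$
\frac{\sigma_D^2}{\bar D}=\left(\frac{1}{q(1-q)^{n-1}}+(n-1)(M-1)\right)\left(1-\frac{M}{\frac{1}{q(1-q)^{n-1}}+n(M-1)}\right). \tag{11}
$$

*This is smallest at $q=\frac1n$, and the minimum is asymptotic to $n(M+e-1)$ as $n\to\infty$.*

*If $n_C\ge1$, then, with the other parameters held fixed,*

$$
\frac{\sigma_D^2}{\bar D}=
\begin{cases}
\Theta(q^{-n_C}), & q\to0,\\
\Theta(M), & M\to\infty.
\end{cases} \tag{12}
$$

*Proof:* See Appendix B.

Without capture, the same transmission probability is thus best for throughput and for fairness. The proof shows why: for given $M$, the ratio $\sigma_D^2/\bar D$ is an increasing function of $\bar D=nM/\hat\lambda_{out}$.

## IV. Conclusion

In the decoupled model of [5], the maximum throughput of Aloha with capture and reservation follows from the number of slots of each type that one success costs. The count treats all batch sizes, numbers of capture states and cutoff phases together, and requires no fixed-point equation. It also gives the mean service time. For $K=n_C$ and a geometric sojourn time, this leads to the fairness theorem without generating functions.

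## Appendix A: Proof of Theorem 1

By (6) and Section II-B, it suffices to find the infimum of $U$ over $\tilde q\in(0,1)$.

*1) $n_C=0$:* Here $U=1/s$. The $n$ numbers $(n-1)\tilde q,\,1-\tilde q,\dots,1-\tilde q$ have arithmetic mean $1-\frac1n$. The inequality of arithmetic and geometric means gives

$$
s=\frac{n}{n-1}\cdot(n-1)\tilde q\,(1-\tilde q)^{n-1}\le\frac{n}{n-1}\Bigl(1-\frac1n\Bigr)^{n}=\Bigl(1-\frac1n\Bigr)^{n-1}. \tag{13}
$$

Equality holds exactly when $(n-1)\tilde q=1-\tilde q$, that is, when $\tilde q=\frac1n$. This proves (7).

*2) $n_C\ge1$:* Since $r=\tilde q\sum_{j=0}^{n-2}(1-\tilde q)^j$, we have $r/s=\frac1n\sum_{j=1}^{n-1}(1-\tilde q)^{-j}$. Therefore

$$
U=\sum_{k=0}^{n_C-1}r^k+\frac{r^{n_C-1}}{n}\sum_{j=1}^{n-1}(1-\tilde q)^{-j}. \tag{14}
$$

Both $r$ and $(1-\tilde q)^{-1}$ are positive and strictly increasing in $\tilde q$, so $U$ is strictly increasing. Its infimum is its limit as $\tilde q\to0$, where $r\to0$. By (14), this limit is $1+\frac{n-1}{n}$ if $n_C=1$, and $1$ if $n_C\ge2$. This proves (8). ∎

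## Appendix B: Proof of Theorem 2

Let $h=\mathbb E[Y\mid B=1]$. By Assumption 2, $\mathbb E[Y^2\mid B=1]=2h^2-h$. Also, $\bar D\ge nM$ by (10).

*1) $K=n_C=0$:* Here $D=M-1+Y$, so $h=\bar D-M+1$ and $\sigma_D^2=h(h-1)$. Hence

$$
\frac{\sigma_D^2}{\bar D}=(\bar D-M+1)\Bigl(1-\frac{M}{\bar D}\Bigr),\qquad \bar D=n(M-1)+\frac{1}{q(1-q)^{n-1}}, \tag{15}
$$

which is (11). Both factors are positive and increasing in $\bar D$, and by (13) $\bar D$ is smallest at $q=\frac1n$. At that point $\bar D\sim n(M+e-1)$ as $n\to\infty$. Since $M/\bar D\le1/n$, the product in (15) is asymptotic to $\bar D$.

*2) $K=n_C\ge1$:* Put $\rho=r^{n_C}$ and $w=\mathbb E[BY]=\rho h$. Since $\mathbb E[A]=\sum_{k<n_C}r^k\le U$, equations (9) and (10) give

$$
0\le\bar D-w=M-1+\mathbb E[A]\le\bar D/n.
$$

Thus $\bar D/2\le w\le\bar D$. Moreover,

$$
\operatorname{Var}(BY)=\rho(2h^2-h)-w^2=\frac{w^2}{\rho}\Bigl(2-\rho-\frac1h\Bigr). \tag{16}
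$$

In both limits of (12) we have $h=w/\rho\ge M/\rho\to\infty$. The last factor in (16) therefore eventually lies in $[\frac12,2]$. So $\operatorname{Var}(BY)=\Theta(\bar D^2/\rho)$, which tends to infinity.

As $0\le A\le n_C$, the triangle inequality in $L^2$ shows that the standard deviations of $D$ and $BY$ differ by at most $n_C$. Consequently

$$
\sigma_D^2/\bar D=\Theta(\bar D/\rho). \tag{17}
$$

As $q\to0$, the mean $\bar D$ has a finite positive limit by (8) and (10), while $\rho\sim((n-1)q)^{n_C}$. As $M\to\infty$, $\rho$ is fixed and $\bar D\sim nM$. This proves (12). ∎

## Appendix C: Agreement with the Fixed-Point Equations of [5]

This appendix confirms that the theorems above concern the same quantities as those of [5]. Put

$$
g=\sum_{k<n_C}r^k=\frac{1-r^{n_C}}{p_C}.
$$

With this form of the sum, (6) is [5, Eq. (17)].

Per slot, the non-capture nodes together spend $N=(n-1)ag+nf$ slots on an unreserved channel, and $(n-1)(M-1)a$ slots waiting during reservations. They make $\tilde qN$ attempts and have $sf=ar^{n_C}$ successes. Their success probability is therefore

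$$
p_{\bar C}=\frac{ar^{n_C}}{\tilde qN}=\frac{p_C}{1+(n-1)\tilde q\,(1-r^{n_C})/r^{n_C}}, \tag{18}
$$

and their probability of finding the channel unreserved is

$$
\beta_{\bar C}=\frac{N}{N+(n-1)(M-1)a}=\frac{1}{1+(n-1)(M-1)p_{\bar C}\,\tilde q/r^{n_C}}. \tag{19}
$$

These are the expressions in [5, Eqs. (14) and (15)].

In [5], every non-capture attempt succeeds with probability $p_{\bar C}$. The share of these attempts made at stage $k$ is then $p_{\bar C}(1-p_{\bar C})^{k-n_C}$ for $n_C\le k<K$, and $(1-p_{\bar C})^{K-n_C}$ for $k=K$. An attempt at stage $k$ takes $1/q_k$ unreserved slots on average, so

$$
\frac1{\tilde q}=\sum_{k=n_C}^{K-1}\frac{p_{\bar C}(1-p_{\bar C})^{k-n_C}}{q_k}+\frac{(1-p_{\bar C})^{K-n_C}}{q_K}. \tag{20}
$$

This is [5, Eq. (16)]. The right side is a weighted average of the numbers $1/q_k$ and is continuous in $\tilde q$. By the intermediate value theorem, a solution exists between the smallest and the largest of $q_{n_C},\dots,q_K$. Theorem 1 applies to every solution.

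Finally, let $K=n_C$. Equations (9) and (10) give $ar^{n_C}h=N+(n-1)(M-1)a$. By (18) and (19), $1/h=p_{\bar C}\beta_{\bar C}q$, which is the geometric parameter used in [5].

## Appendix D: Necessity of the Assumptions

*1) Assumption 1:* Decoupling is known to fail for some backoff protocols; see, for example, [9]. The following example shows that Theorem 1 is false without it.

Take $n=2$, $M=1$, $n_C=1$, $K=2$, $q_1=\varepsilon$ and $q_2=\varepsilon^2$. Under the actual protocol, the unordered pair of stages is a Markov chain. The table lists its recurrent states, its transitions to other states, and weights that satisfy its balance equations.

| State | Transitions and their probabilities | Stationary weight |
|---|---|---|
| $\{0,1\}$ | to $\{1,2\}$: $\varepsilon$ | $\varepsilon(1-\varepsilon)$ |
| $\{0,2\}$ | to $\{1,2\}$: $\varepsilon^2$ | $1/\varepsilon$ |
| $\{1,2\}$ | to $\{0,2\}$: $\varepsilon(1-\varepsilon^2)$; to $\{0,1\}$: $\varepsilon^2(1-\varepsilon)$; to $\{2,2\}$: $\varepsilon^3$ | $1$ |
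| $\{2,2\}$ | to $\{0,2\}$: $2\varepsilon^2(1-\varepsilon^2)$ | $\varepsilon/(2-2\varepsilon^2)$ |

As $\varepsilon\to0$, the stationary law concentrates on $\{0,2\}$, where a success has probability $1-\varepsilon^2$. The actual throughput thus tends to 1, whereas (8) gives $\frac23$.

*2) Assumption 2:* Take $K=n_C=0$. Under the actual protocol, the gaps between batch completions are independent, and each is $M-1$ plus a geometric variable. They have mean $\mu=\bar D/n$ and variance $(\mu-M+1)(\mu-M)$. Each completion belongs to a given node with probability $1/n$, independently of the gaps and of the other completions. Hence $D$ is a geometric sum of gaps, and its variance is

$$
n(\mu-M+1)(\mu-M)+n(n-1)\mu^2=(\bar D-M+1)(\bar D-M)+(n-1)M(M-1).
$$

Comparison with (15) shows that (11) is exact for $M=1$ and depends on Assumption 2 for $M>1$.

## References

[1] N. Abramson, "Packet switching with satellites," in *Proc. AFIPS National Computer Conference*, 1973, pp. 695–702.

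[2] R. T. B. Ma, V. Misra, and D. Rubenstein, "An analysis of generalized slotted-Aloha protocols," *IEEE/ACM Trans. Netw.*, vol. 17, no. 3, pp. 936–949, Jun. 2009.

[3] J. Park and M. van der Schaar, "Medium access control protocols with memory," arXiv:0906.0531, 2009.

[4] L. Dai, "Harnessing the channel-capture phenomenon in slotted Aloha for achieving the optimal tradeoff between throughput and short-term fairness," *IEEE Trans. Commun.*, vol. 73, no. 9, pp. 8301–8313, Sep. 2025.

[5] X. Zhao and L. Dai, "Throughput-optimal random access: A queueing-theoretical analysis for learning-based access design," arXiv:2504.03178, Apr. 2025.

[6] K. Szczech, M. Wojnar, K. Rusek, K. Kosek-Szott, and S. Szott, "Can bandits learn to share a channel? Distributed multi-armed bandits for slotted ALOHA," arXiv:2611.24676, Nov. 2026.

[7] L. Kleinrock and F. A. Tobagi, "Packet switching in radio channels: Part I—Carrier sense multiple-access modes and their throughput-delay characteristics," *IEEE Trans. Commun.*, vol. 23, no. 12, pp. 1400–1416, Dec. 1975.

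[8] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 3, pp. 535–547, Mar. 2000.

[9] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, Sep. 2026.
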